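# When are linear estimators asymptotically minimax? A converse to Pinsker's theorem and deconvolution with weighted noise

Claude

*Autonomous unpublished manuscript*

2020 *Mathematics Subject Classification.* 62G05, 62C20, 65R30.

*Key words and phrases.* deconvolution, minimax estimation, linear estimators, ellipsoid, Pinsker's theorem.

**Abstract**

We find a necessary and sufficient condition for linear estimators to be asymptotically minimax in a Gaussian linear inverse problem with quadratic loss and a solution in a bounded centred ellipsoid. The operator, the noise covariance and the ellipsoid need not commute. The relative gain of nonlinear estimators lies between $e^{-5/\kappa}$ and $C\kappa^{1/12}$, where $\kappa$ is a normalized squared covariance computed from the best linear estimator. For the sequence model this gives an explicit criterion for the validity of Pinsker's theorem. We also consider deconvolution with an exponential-power kernel spectrum and smoothness class, of exponents $\gamma$ and $\beta$. The noise is a stationary process with power spectrum, multiplied by a smooth weight $h\in L_2(R^1)$ that varies regularly with index $-p$. Here linear estimators fail to be asymptotically minimax exactly when $\beta=\gamma=1$, or $\beta=\gamma>1$ and $p>1/2$.

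## 1 Introduction and main results

### 1.1 Introduction

Suppose that a function $x$ on the real line has to be recovered from the observation

$$y(t)=(a*x)(t)+\epsilon h(t)\zeta(t). \tag{1.1}$$

The kernel $a$ is known, $\zeta$ is a centred Gaussian stationary process with spectral density $R$, and the weight $h\in L_2(R^1)$ makes the power of the noise finite. We write $X(\omega)=\int e^{2\pi i\omega t}x(t)dt$, and similarly $A,F$ for the Fourier transforms of $a,f$. It is known that

$$x\in Q=\Big\{x:\int B^2(\omega)|X(\omega)|^2d\omega\le1\Big\}. \tag{1.2}$$

This model was studied by Ermakov [8], [9]. In [9] it is stated that projection estimators are asymptotically minimax when the solution is supersmooth and its smoothness exponent differs from that of the kernel. Two kinds of priors appear in the lower bounds there: Gaussian priors when the solution is smoother, and two-point priors when the kernel is smoother. Equal exponents are not treated. This raises two questions. When can a linear estimator be asymptotically minimax? Do these two kinds of priors account for all such cases?

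For the sequence model, Pinsker [16] proved asymptotic minimaxity of linear estimators under sufficient conditions. Refinements are given in [1], [2], [12], and problems with dominating bias are studied in [5]. Golubev and Khasminskii [11] showed that the conclusion can fail, in the Cauchy problem for the Laplace equation. In the sequence model the linear minimax risk always exceeds the minimax risk by a factor of at most $1.25$ [6].

The weight in (1.1) produces a noise covariance that does not commute with the convolution or with the ellipsoid. For such problems, linear estimators are known to be minimax up to a logarithmic factor [13] and up to a constant factor [14]. These bounds do not decide when the factor tends to one. We know of no earlier necessary and sufficient condition for this, even in the sequence model.

We answer both questions for all Gaussian linear problems on bounded centred ellipsoids with quadratic loss. One number $\kappa$ decides whether nonlinear estimators gain a fixed fraction of the risk (Theorem 1). If they do, then a correction in one direction, depending on one linear statistic, already gains a fixed fraction. If they do not, then a combination of the two kinds of priors in [9] is asymptotically least favourable (Theorem 2). Theorems 3 and 4 work out the criterion for the sequence model and for (1.1).

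Below $\mathrm{Sp}$ denotes the trace, $\|\cdot\|_2$ the Hilbert–Schmidt norm, and $u\otimes m$ the operator $\theta\mapsto\langle m,\theta\rangle u$. The letters $C,c$ denote positive constants that may change from line to line.

### 1.2 Main Results. Estimation on ellipsoids

Let $\mathcal H,\mathcal X,\mathcal Y,\mathcal Z$ be real separable Hilbert spaces. Let $T:\mathcal H\to\mathcal Y$, $N:\mathcal Z\to\mathcal Y$ and $L:\mathcal H\to\mathcal X$ be bounded operators. Without loss of generality $N$ is injective. We observe

$$y=T\theta+N\xi,\qquad \|\theta\|\le1, \tag{1.3}$$

where $\xi$ is Gaussian white noise on $\mathcal Z$. This means that the variables $y(\varphi)=\langle T\theta,\varphi\rangle+\xi(N^*\varphi)$, $\varphi\in\mathcal Y$, are observed. The minimax risk for estimating $x=L\theta$ is

$$\rho=\inf_{x^*}\sup_{\|\theta\|\le1}E_\theta\|x^*-L\theta\|^2 .$$

The problem (1.1), (1.2) has this form whenever $A,R,h$ and $1/B$ are bounded. One takes for $\theta$ the function with Fourier transform $BX$.

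Put $\mathcal H_0=\{\theta:T\theta\in N\mathcal Z\}$. On $\mathcal H_0$ define $W=N^{-1}T$ and the information $I(\theta)=\|W\theta\|^2$. Outside $\mathcal H_0$ put $I=\infty$.

Let $\mathcal G$ be the closure of $\{(T^*\varphi,N^*\varphi)\}$ in $\mathcal H\oplus\mathcal Z$. Each $(m,n)\in\mathcal G$ defines a *linear statistic* $\ell=\langle m,\theta\rangle+\xi(n)$, the almost sure limit of $y(\varphi_j)$ along a rapidly convergent sequence. We have $\sup_{\|\theta\|\le1}E_\theta\ell^2=\|m\|^2+\|n\|^2$. Since $\mathcal G^\perp=\{(\theta,-W\theta):\theta\in\mathcal H_0\}$,

$$(m,n)\in\mathcal G\iff\langle m,\theta\rangle=\langle n,W\theta\rangle\ \text{ for all }\theta\in\mathcal H_0. \tag{1.4}$$

An estimator is *linear* if all its coordinates are linear statistics. By (1.4), the linear estimators with finite maximal risk are

$$x^*=L\theta-U\theta+K\xi,\qquad U=L-KW\ \text{ on }\mathcal H_0, \tag{1.5}$$

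where $U$ is bounded and $K$ is Hilbert–Schmidt. The maximal risk of the pair $(U,K)$ is $\|U\|^2+\|K\|_2^2$. Its minimum $\rho^L$ is attained by a pair $(U_*,K_*)$, and $K_*$ is unique (see Section 2.1). Denote this estimator by $x^L$, and put $\lambda=\|U_*\|^2$.

We assume $\rho^L>0$ and define

$$\kappa=\frac1{\rho^L}\max\big\{\|K_*n\|^2:\ (m,n)\in\mathcal G,\ \|m\|^2+\|n\|^2\le1\big\}\in[0,1]. \tag{1.6}$$

The maximum is attained because $K_*$ is compact. Thus $\kappa\rho^L$ is the largest squared norm of the covariance of $x^L$ with a linear statistic whose second moment is at most one on the whole ellipsoid.

**Theorem 1.** *There is an absolute constant $C$ such that, for every problem* (1.3) *with $\rho^L>0$,*

$$(1-C\kappa^{1/12})\,\rho^L\le\rho\le(1-e^{-5/\kappa})\,\rho^L. \tag{1.7}$$

*Here $e^{-5/0}=0$. If $\kappa>0$, take a maximizer $(m,n)$ in* (1.6) *and rescale it so that $\|K_*n\|=2\sqrt\lambda$. Let $\ell$ be the corresponding statistic. Then the right side of* (1.7) *bounds the maximal risk of the estimator*

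$$x^N=x^L-\tfrac12\exp\big\{\ell-\|m\|-\tfrac32\|n\|^2\big\}\,K_*n. \tag{1.8}$$

Throughout, $\Omega$ denotes a covariance operator of finite rank with range in $\mathcal H_0$. Let $\Phi(\Omega)$ be the Bayes risk of the centred Gaussian prior with covariance $\Omega$. For integers $k\ge1$ put

$$\Lambda_k=\sup\{\|Lv\|^2:\ \|v\|\le1,\ I(v)\le1/k\},$$

$$\Psi_k=\sup\{\Phi(\Omega)+(1-\mathrm{Sp}\,\Omega)\Lambda_k:\ \mathrm{Sp}\,\Omega\le1,\ \|\Omega\|\le1/k\}. \tag{1.9}$$

For large $k$ this is approximately the largest Bayes risk of priors $\vartheta\pm v$, where $\vartheta$ is Gaussian with small variance in every direction and the random sign cannot be detected from the data.

**Theorem 2.** *Let the spaces and operators in* (1.3) *depend arbitrarily on $\epsilon$, with $\rho^L_\epsilon>0$. The following are equivalent as $\epsilon\to0$.*

(i) $\rho_\epsilon=\rho^L_\epsilon(1+o(1))$.

(ii) $\kappa_\epsilon\to0$.

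(iii) *There are integers $k_\epsilon\to\infty$ such that $\Psi_{k_\epsilon}\ge\rho^L_\epsilon(1+o(1))$.*

**Remark 1.** Let $\rho^{(1)}=\sup_{0\ne\theta\in\mathcal H_0}\|L\theta\|^2/(\|\theta\|^2+I(\theta))$. This is the linear minimax risk of the hardest one-dimensional subproblem. We shall see that

$$\kappa\rho^L\le\min\{\lambda,\ \|K_*\|_2^2,\ \rho^{(1)}\}. \tag{1.10}$$

So (i) holds if the bias of $x^L$ is negligible, if its variance is negligible, or if every one-dimensional subproblem has negligible risk.

**Remark 2.** In finite dimensions with $N=\mathrm{Id}$ we have $\kappa\rho^L=\|K_*(\mathrm{Id}+TT^*)^{-1/2}\|^2$, and $K_*$ solves a convex program. We do not claim that the dependence on $\kappa$ in (1.7) is optimal. When $\kappa$ does not tend to zero, we do not find the exact asymptotics of $\rho$.

Consider now the sequence model

$$y_i=x_i+\epsilon\sigma_i\xi_i,\qquad\sum_ib_i^2x_i^2\le1,$$

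with $\ell_2$ loss and fixed sequences $\sigma_i>0$ and $0<b_i\to\infty$. No monotonicity is assumed.

**Theorem 3.** *In the sequence model, $\rho_\epsilon=\rho^L_\epsilon(1+o(1))$ as $\epsilon\to0$ if and only if*

$$\lim_{i\to\infty}\ \sigma_i^2\Big/\sum_{j:\,b_j\le sb_i}\sigma_j^2=0\qquad\text{for every }s>1. \tag{1.11}$$

**Example 1.** Let $\sigma_i=\exp\{c_Ai^\gamma\}$ and $b_i=\exp\{c_Bi^\beta\}$, with all parameters positive. Then (1.11) holds if and only if $\min(\beta,\gamma)<1$. The case $\beta=\gamma=1$ is of the type studied in [11].

### 1.3 Main Results. Deconvolution

We return to (1.1), (1.2) with $L_2$ loss, under the following assumptions.

**A.** $A(\omega)=\exp\{-c_A|\omega|^\gamma\}$ with $c_A,\gamma>0$.

**B.** $B(\omega)=\exp\{c_B|\omega|^\beta\}$ with $c_B,\beta>0$.

**R.** $R(\omega)=(1+\omega^2)^{-\alpha/2}$ with $\alpha\ge0$.

**H.** The weight $h\in L_2(R^1)$ is even, positive and infinitely differentiable. It satisfies $th'(t)/h(t)\to-p$ as $t\to\infty$ and $|(\ln h)^{(j)}(t)|\le C_j(1+|t|)^{-j}$ for all $j\ge1$.

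For $\alpha\le1$ the process $\zeta$ is generalized, and $\alpha=0$ gives white noise. Assumption H forces $p\ge1/2$. Put $l=|\ln\epsilon|$ and $\tau=c_B/(c_A+c_B)$.

**Theorem 4.** *Assume* A, B, R, H, *and let $\epsilon\to0$.*

(a) *If $\beta\ne\gamma$, or $\beta=\gamma<1$, or $\beta=\gamma>1$ and $p=1/2$, then $\rho_\epsilon=\rho_\epsilon^L(1+o(1))$.*

(b) *If $\beta=\gamma=1$, or $\beta=\gamma>1$ and $p>1/2$, then $\liminf\kappa_\epsilon>0$. Hence $\limsup\rho_\epsilon/\rho_\epsilon^L<1$, and* (1.8) *improves on every linear estimator by a fixed factor. Moreover,*

$$\rho_\epsilon\asymp\rho^L_\epsilon\asymp\big(\epsilon^2\,l^{-\alpha/\gamma}\,h^2(l^{1-1/\gamma})\big)^{\tau}. \tag{1.12}$$

**Example 2.** Take a Gaussian kernel and $\beta=2$. For $h(t)=(1+t^2)^{-p/2}$ with $p>1/2$, no linear estimator is asymptotically minimax. For $h(t)=(1+t^2)^{-1/4}/\ln(2+t^2)$, the estimator $x^L$ is asymptotically minimax. Thus the answer depends on the tail of the weight and cannot be read from $\|h\|$.

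**Remark 3.** The estimator $x^L$ is the best among all linear estimators and need not be a convolution filter. Theorem 4 neither uses nor asserts the risk formulas for filters stated in [9].

## 2 Proofs of Theorems

### 2.1 Auxiliary results

For a Hilbert–Schmidt operator $K$ put

$$\Gamma(K,\Omega)=\|(L-KW)\Omega^{1/2}\|_2^2+\|K\|_2^2 .$$

For $\theta\in\mathcal H_0$ the observation is equivalent to $W\theta+\xi$. Under a Gaussian prior the Bayes estimator is linear in $W\theta+\xi$. Hence $\Phi(\Omega)=\min_K\Gamma(K,\Omega)$. If $\mathrm{Sp}\,\Omega\le1$, the minimum is attained in the weakly compact ball $\mathcal K=\{K:\|K\|_2\le\|L\|\}$.

If $L-KW$ is bounded on $\mathcal H_0$, we extend it by continuity to the closure of $\mathcal H_0$ and by zero to $\mathcal H_0^\perp$. This gives the operator $U$ of least norm in (1.5). Therefore

$$\rho^L=\inf_K\sup_{\mathrm{Sp}\,\Omega\le1}\Gamma(K,\Omega).$$

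The supremum is weakly lower semicontinuous, coercive and strictly convex in $K$. This proves the existence and uniqueness of $K_*$.

We use the minimax theorem of Ky Fan [10]. It states that $\min\sup=\sup\min$ for a function that is convex and lower semicontinuous in a variable ranging over a compact convex set, and concave in a variable ranging over a convex set. It gives

$$\rho^L=\sup_{\mathrm{Sp}\,\Omega\le1}\Phi(\Omega). \tag{2.1}$$

In finite dimensions this duality is well known; see [13], [15].

On the range of $\Omega$ the posterior covariance is nonrandom, and

$$M=(\Omega^{-1}+J)^{-1},\qquad\langle J\theta,\theta\rangle=I(\theta),\qquad\Phi(\Omega)=\mathrm{Sp}[LML^*]. \tag{2.2}$$

Let $(U,K)$ be any linear estimator. For $0\le s\le1$ the function

$$\big((1-s)\sqrt\lambda+s\|U\|\big)^2+\|(1-s)K_*+sK\|_2^2$$

bounds the maximal risk of a linear estimator, and it equals $\rho^L$ at $s=0$. Its derivative at zero is therefore nonnegative, which gives

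$$\sqrt\lambda\,\|U\|+\langle K_*,K\rangle\ge\rho^L. \tag{2.3}$$

*Proof of* (1.10). Let $u\in\mathcal X$ be a unit vector and let $(m,n)\in\mathcal G$. Applying (2.3) to $(U_*+u\otimes m,\ K_*-u\otimes n)$ gives $\langle u,K_*n\rangle\le\sqrt\lambda\|m\|$. Hence $\kappa\rho^L\le\lambda$. Clearly also $\kappa\rho^L\le\|K_*\|^2\le\|K_*\|_2^2$.

Next decompose orthogonally $(L^*u,0)=(m,n)+(\theta_0,-W\theta_0)$ with $(m,n)\in\mathcal G$. Then $n=W\theta_0$ and $\|\theta_0\|^2+\|n\|^2=\langle u,L\theta_0\rangle$. It follows that $\|\theta_0\|^2+\|n\|^2\le\rho^{(1)}$. With $P=u\otimes u$, the pair

$$U=(1-P)U_*+u\otimes\theta_0,\qquad K=(1-P)K_*+u\otimes n$$

is a linear estimator, and $\|U\|^2\le\lambda+\|\theta_0\|^2$. By (2.3),

$$\|K_*^*u\|^2\le\tfrac12\|\theta_0\|^2+\langle K_*^*u,n\rangle\le\tfrac12\rho^{(1)}+\tfrac12\|K_*^*u\|^2 .$$

Thus $\|K_*\|^2\le\rho^{(1)}$, and (1.10) is proved.

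### 2.2 Proof of lower bound in Theorem 1

The first lemma combines Pinsker's truncated Gaussian prior (see also [13], [14]) with a two-point prior.

**Lemma 1.** *There is an absolute constant $C$ such that $\rho\ge(1-Ck^{-1/3})\Psi_k$ for all $k$.*

*Proof.* We may assume that $k$ is large. Take $\Omega$ as in (1.9), and take $v_0$ with $\|v_0\|\le1$ and $I(v_0)\le1/k$. Put

$$t=k^{-1/3},\qquad v=(1+t)^{-1}(1-\mathrm{Sp}\,\Omega)^{1/2}v_0 .$$

Let $\vartheta$ be centred Gaussian with covariance $\Omega'=(1+t)^{-2}\Omega$, independent of $\xi$. Consider the event

$$\mathcal A=\{\|\vartheta+v\|\le1,\ \|\vartheta-v\|\le1,\ |\xi(Wv)|\le t\}.$$

A $D$-Lipschitz function of a standard Gaussian vector exceeds its mean by $z$ with probability at most $e^{-z^2/2D^2}$ [4, Theorem 5.6]. The norms $\|\vartheta\pm v\|$ have mean at most $(1+t)^{-1}$ and Lipschitz constant at most $k^{-1/2}(1+t)^{-1}$. Hence

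$$P(\mathcal A^c)\le p_k:=4\exp\{-k^{1/3}/2\}.$$

Let $y=T\vartheta+N\xi$, and let $x^*$ be any estimator. By the Cameron–Martin formula, its maximal risk is at least

$$\frac12\sum_\pm E\,1_{\mathcal A}\,e^{\pm\xi(Wv)-I(v)/2}\|x^*(y)-L\vartheta\mp Lv\|^2\ \ge\ e^{-t-1/(2k)}\,E\,1_{\mathcal A}\big(\|V\|^2+\|Lv\|^2\big),$$

where $V=x^*(y)-L\vartheta$.

Given $y$, the vector $V$ is Gaussian. Therefore $E(\|V\|^4|y)\le3\,(E(\|V\|^2|y))^2$, and also $E(\|V\|^2|y)\ge\Phi(\Omega')$. The Cauchy–Schwarz inequality gives

$$E(1_{\mathcal A}\|V\|^2|y)\ge\Phi(\Omega')\big(1-\sqrt{3P(\mathcal A^c|y)}\big)_+ .$$

By Jensen's inequality, $E1_{\mathcal A}\|V\|^2\ge(1-\sqrt{3p_k})\Phi(\Omega')$. Finally $\Phi(\Omega')\ge(1+t)^{-2}\Phi(\Omega)$, because the same inequality holds for $\Gamma(K,\cdot)$ for every $K$. Taking the supremum over $\Omega$ and $v_0$ proves Lemma 1.

The next lemma is the main step. If the priors of Lemma 1 fall short of $\rho^L$, we obtain a linear estimator whose bias is too large in fewer than $k$ directions. This bias can be removed with fewer than $k$ linear statistics of bounded size. Inequality (2.3) then forces one of these statistics to be correlated with $x^L$.

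**Lemma 2.** *For all $k$,*

$$\Psi_k\ge\big(1-k^{-1/3}-8k^{5/3}\sqrt\kappa\big)\rho^L. \tag{2.4}$$

*Proof.* Rescale $L$ so that $\rho^L=1$. We may assume $\Psi_k<1$. By the minimax theorem there is $K\in\mathcal K$ such that

$$\Gamma(K,\Omega)+(1-\mathrm{Sp}\,\Omega)\Lambda_k\le\Psi_k \tag{2.5}$$

for all $\Omega$ allowed in (1.9). Put $\lambda_1=\Psi_k-\|K\|_2^2$ and $U=L-KW$. We make three choices of $\Omega$ in (2.5).

The choice $\Omega=0$ gives $\Lambda_k\le\lambda_1\le1$ and $\|K\|_2\le1$.

The choice $\Omega=k^{-1}e\otimes e$, with a unit vector $e\in\mathcal H_0$, gives $\|Ue\|^2\le k$. We extend $U$ to $\mathcal H$ as in Section 2.1, so that $\|U\|^2\le k$.

The choice $\Omega=k^{-1}\sum_{j\le k}e_j\otimes e_j$ gives $k^{-1}\sum_j\|Ue_j\|^2\le\lambda_1$ for orthonormal $e_j\in\mathcal H_0$. By approximation this also holds in the closure of $\mathcal H_0$. Thus the spectral projection of $U^*U$ for the interval $(\lambda_1,\infty)$ has rank less than $k$. The same is then true of the corresponding spectral projection $P$ of $UU^*$, and $\|(1-P)U\|^2\le\lambda_1$.

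For $\theta\in\mathcal H_0$ the definition of $\Lambda_k$ gives $\|L\theta\|\le\sqrt{\Lambda_k}\max\{\|\theta\|,\sqrt k\|W\theta\|\}$. Hence

$$\|U\theta\|\le\sqrt{\lambda_1}\|\theta\|+2\sqrt k\|W\theta\|.$$

Put $\lambda_2=(1+k^{-1/3})\lambda_1$ and $\mu=8k^{4/3}$. Squaring, we obtain

$$\|U\theta\|^2\le\lambda_2\|\theta\|^2+\mu\|W\theta\|^2 .$$

Let $D$ be the nonnegative square root of $\lambda_2-U^*(1-P)U$. The last inequality becomes

$$\|PU\theta\|^2\le\|D\theta\|^2+\mu\|W\theta\|^2,\qquad\theta\in\mathcal H_0 .$$

We now factorize as in Douglas' lemma [7]. The map $(D\theta,\sqrt\mu\,W\theta)\mapsto PU\theta$ is a well-defined linear contraction. It extends to a contraction $(C_1,C_2):\mathcal H\oplus\mathcal Z\to P\mathcal X$. Put

$$K_1=\sqrt\mu\,C_2,\qquad U'=(1-P)U+C_1D .$$

On $\mathcal H_0$ we have $U'=U-K_1W$. So $(U',K+K_1)$ is a linear estimator. Moreover,

$$\|U'\theta\|^2\le\|(1-P)U\theta\|^2+\|D\theta\|^2=\lambda_2\|\theta\|^2 .$$

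Let $(u_j)$ be an orthonormal basis of $P\mathcal X$. By (1.4), the pairs $(m_j,n_j)=((U-U')^*u_j,\ K_1^*u_j)$ belong to $\mathcal G$. They satisfy

$$\|m_j\|^2+\|n_j\|^2\le(\sqrt k+\sqrt2)^2+\mu\le16k^{4/3}.$$

By (1.6),

$$\langle K_*,K_1\rangle=\sum_j\langle u_j,K_*n_j\rangle\le4k^{5/3}\sqrt\kappa .$$

We apply (2.3) to $(U',K+K_1)$ and use the Cauchy–Schwarz inequality with $\lambda+\|K_*\|_2^2=1$. This gives

$$1\le\sqrt{\lambda\lambda_2}+\|K_*\|_2\|K\|_2+4k^{5/3}\sqrt\kappa\le\big((1+k^{-1/3})\Psi_k\big)^{1/2}+4k^{5/3}\sqrt\kappa .$$

This implies (2.4), and Lemma 2 is proved.

Lemmas 1 and 2 give $1-\rho/\rho^L\le Ck^{-1/3}+8k^{5/3}\sqrt\kappa$. If $\kappa>0$, take $k=\lceil\kappa^{-1/4}\rceil$. If $\kappa=0$, let $k\to\infty$. This proves the lower bound in (1.7).

### 2.3 Proof of upper bound in Theorem 1

The computation is an instance of Stein's identity [18]. For linear functionals, nonlinear improvements of linear minimax estimators go back to Sacks and Strawderman [17].

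Let $\kappa>0$, so that $\lambda>0$ by (1.10). For the pair $(m,n)$ in Theorem 1 we have $\|m\|^2+\|n\|^2=4\lambda/(\kappa\rho^L)$. Put

$$u=\frac{K_*n}{2\sqrt\lambda},\qquad\eta=e^{\ell-\|n\|^2/2},\qquad t=\sqrt\lambda\,e^{-\|m\|-\|n\|^2}.$$

Then $\|u\|=1$ and $x^N=x^L-t\eta u$. Fix $\theta$ with $\|\theta\|\le1$, and put $z=\langle m,\theta\rangle$. Since $x^L-L\theta=K_*\xi-U_*\theta$,

$$E_\theta\,\eta\langle u,x^L-L\theta\rangle=e^z\big(\langle u,K_*n\rangle-\langle u,U_*\theta\rangle\big)\ge\sqrt\lambda\,e^z,\qquad E_\theta\eta^2=e^{2z+\|n\|^2}.$$

As $|z|\le\|m\|$, we have $te^{z+\|n\|^2}\le\sqrt\lambda$. Therefore

$$E_\theta\|x^N-L\theta\|^2\le\rho^L-2t\sqrt\lambda\,e^z+t^2e^{2z+\|n\|^2}\le\rho^L-\lambda e^{-2\|m\|-\|n\|^2}.$$

Since $2\|m\|\le1+\|m\|^2$, the gain is at least $\lambda\exp\{-1-4\lambda/(\kappa\rho^L)\}$. This expression decreases in $\lambda$ on $[\kappa\rho^L,\rho^L]$, and $\lambda$ lies in this interval by (1.10). So the gain is at least $\rho^Le^{-1-4/\kappa}\ge\rho^Le^{-5/\kappa}$. Theorem 1 is proved.

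### 2.4 Proofs of Theorems 2 and 3

In Theorem 2, (i) implies (ii) by the upper bound in (1.7). Condition (ii) implies (iii) by Lemma 2, if $k_\epsilon\to\infty$ slowly enough. Condition (iii) implies (i) by Lemma 1.

The sequence model has the form (1.3) with $\theta_i=b_ix_i$, after each observation is multiplied by a suitable constant. By Pinsker's solution of the linear problem [16],

$$x^L_i=c_iy_i,\qquad c_i=(1-\mu b_i)_+,\qquad\epsilon^2\sum_j\sigma_j^2b_jc_j=\mu,\qquad\rho^L=\epsilon^2\sum_j\sigma_j^2c_j .$$

Here $\mu$ decreases continuously to zero as $\epsilon\to0$. The operators $K_*$ and $W$ are diagonal, with entries $\epsilon\sigma_ic_i$ and $(\epsilon\sigma_ib_i)^{-1}$. Hence

$$\kappa=\max_i\ \frac{\sigma_i^2c_i}{\sum_j\sigma_j^2c_j}\cdot c_i\cdot\frac{z_i}{1+z_i},\qquad z_i=\epsilon^2\sigma_i^2b_i^2. \tag{2.6}$$

All three factors lie in $[0,1]$.

Suppose that $\kappa\ge\delta$ along a sequence $\epsilon\to0$, where $0<\delta<1$. At a maximizing index $i$, each factor is at least $\delta$. The inequality $z_i\ge\delta$ forces $i\to\infty$. Put $s=(1-\delta/2)/(1-\delta)$. Since $c_i\ge\delta$, we have $c_j\ge\delta/2$ whenever $b_j\le sb_i$. The first factor then gives

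$$\sigma_i^2\ge\frac{\delta^2}{2}\sum_{b_j\le sb_i}\sigma_j^2 .$$

Thus (1.11) fails.

Conversely, suppose that $\sigma_i^2\ge\delta\sum_{b_j\le sb_i}\sigma_j^2$ for some $s>1$, some $\delta>0$ and infinitely many $i$. For such $i$, choose $\epsilon$ so that $\mu=1/(sb_i)$. Then $c_i=1-1/s$, and the first factor in (2.6) is at least $\delta c_i$. The equation for $\mu$ gives $z_i\ge\delta/s^2$. Hence $\kappa$ stays away from zero along a sequence $\epsilon\to0$. Theorem 3 now follows from Theorem 2.

### 2.5 Proof of Theorem 4. Preliminary estimates

From now on, constants may depend on the data in A, B, R, H, but not on $\epsilon$. We parametrize the problem by $f=a*x$. Put

$$\psi(\omega)=c_A|\omega|^\gamma,\qquad\phi(\omega)=\psi(\omega)+c_B|\omega|^\beta,\qquad\|f\|_*^2=\int R^{-1}|F|^2d\omega .$$

Then

$$\|x\|^2=\int e^{2\psi}|F|^2d\omega,\qquad S(f):=\|\theta\|^2=\int e^{2\phi}|F|^2d\omega,\qquad I(f)=\epsilon^{-2}\|f/h\|_*^2 .$$

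We use the following standard facts.

- The norm $\|\cdot\|_*$ is a Sobolev norm. It is bounded by a constant times the sum of the $L_2$ norms of the derivatives of orders $0,\dots,\lceil\alpha/2\rceil$. The norm of a multiplication operator is bounded in the same way by the suprema of these derivatives of the multiplier.
- We have $R(\omega')\le CR(\omega)/R(\omega-\omega')$.
- By H, $|h^{(j)}|\le C_jh$ and $|(1/h)^{(j)}|\le C_j/h$.
- Potter's bounds [3, Theorem 1.5.6] hold: for each $\delta>0$ and all $s,t\ge1$, we have $h(s)/h(t)\le C_\delta\max\{(s/t)^{-p+\delta},(s/t)^{-p-\delta}\}$.

Since $R\le1$, the projection estimator with cutoff $\nu$ gives

$$\rho^L\le B^{-2}(\nu)+2\epsilon^2\|h\|^2\nu e^{2\psi(\nu)}. \tag{2.7}$$

Fix a real Schwartz function $g$ with spectrum in $[-1,1]$ and orthonormal integer translates, for instance Meyer's scaling function. For $\nu\ge2$, $0<d\le1$ and integers $j\ge1$, put

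$$f_{\nu,d,j}(t)=\sqrt{2d}\,g(dt-j)\cos2\pi\nu t .$$

For fixed $\nu$ and $d$ these functions are orthonormal, with spectra in $\nu-d\le|\omega|\le\nu+d$. Potter's bounds give $1/h(t)\le C(1+|dt-j|)^{p+1}/h(j/d)$. Together with the other facts above, this implies

$$I(f_{\nu,d,j})\le\frac{C}{\epsilon^2R(\nu)h^2(j/d)}. \tag{2.8}$$

**Lemma 3.** *Let $f_1,\dots,f_{j_0}$ be orthonormal, with spectra in $\nu_1\le|\omega|\le\nu_2$. If $t_j^2I(f_j)\le1$ for all $j$ and $\sum t_j^2\le e^{-2\phi(\nu_2)}$, then $\rho^L\ge\frac12e^{2\psi(\nu_1)}\sum t_j^2$.*

*Proof.* Take the prior $f=\sum t_j\eta_jf_j$ with independent standard normal $\eta_j$. Then $ES(f)\le1$. Conditioning on the other coefficients shows that the posterior variance of $\eta_j$ is at least $(1+t_j^2I(f_j))^{-1}\ge1/2$. On the span of the $f_j$ we have $\|x\|^2\ge e^{2\psi(\nu_1)}\|f\|^2$. The lemma follows from (2.1).

### 2.6 Proof of Theorem 4. Different exponents

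*The case $\gamma>\beta$.* The argument is the usual one for dominating bias [5], [9]. Define $\omega_\pm$ by $\phi(\omega_\pm)=l\pm\ln^2l$, and put $d=\omega_+^{-\gamma}$. Then $\omega_\pm\asymp l^{1/\gamma}$ and

$$\ln B(\omega_++2d)-\ln B(\omega_-)=O(l^{\beta/\gamma-1}\ln^2l)\to0 .$$

By (2.7), $\rho^L\le B^{-2}(\omega_-)(1+o(1))$.

Let $f$ be the positive multiple of $f_{\omega_++d,d,1}$ with $S(f)=1$. Its coefficient is at most $\epsilon e^{-\ln^2l}$, so $I(f)\to0$ by (2.8). Also $\|x\|^2\ge B^{-2}(\omega_++2d)$. Thus condition (iii) of Theorem 2 holds with $\Omega=0$.

*The case $\beta>\gamma$.* We construct nearly least favourable Gaussian priors with vanishing trace. Define $\omega_1$ by $B(\omega_1)=\epsilon^{-2}$, so that $\psi(\omega_1)\asymp l^{\gamma/\beta}$. Inequality (2.7) and Lemma 3, applied to $f_{2,1,1}$, give

$$c\epsilon^2\le\rho^L\le\epsilon^{2-o(1)}.$$

By (2.1) choose $\Omega$ with $\mathrm{Sp}\,\Omega\le1$ and $\Phi(\Omega)=\rho^L(1+o(1))$. On its range put $\Omega_1=(\Omega^{-1}+J/l)^{-1}$. By (2.2),

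$$\Omega_1\le\Omega,\qquad\Phi(\Omega_1)\ge\frac{\Phi(\Omega)}{1+1/l},\qquad\mathrm{Sp}[L\Omega_1L^*]\le l\rho^L .$$

Let $f$ have the prior $\Omega_1$. Let $\Omega_2$ be the covariance corresponding to the dilated function

$$f_s(t)=s^{-1/2}f(t/s),\qquad s=1+l^{-(1+\gamma/\beta)/2},$$

and let $x_s$ be the corresponding solution.

We have $\phi(\omega/s)\le s^{-\gamma}\phi(\omega)$. Splitting the integral at $\phi=l/2$ gives

$$S(f_s)\le e^l\|f\|^2+e^{-(1-s^{-\gamma})l}S(f).$$

Since $E\|f\|^2\le E\|x\|^2\le l\rho^L$ and $l(s-1)\to\infty$, it follows that $\mathrm{Sp}\,\Omega_2\to0$.

Next, $f_s/h$ is the dilation of $f/h$ multiplied by $h(t/s)/h(t)$. The dilation does not increase $\|\cdot\|_*$. By H, the function $h(t/s)/h(t)-1$ tends to zero uniformly, together with each of its derivatives. Hence $I(f_s)\le(1+o(1))I(f)$, uniformly in $f$.

Finally, $(s-1)\psi(\omega_1)\to0$. Therefore, uniformly in $f$,

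$$\|x_s\|^2\ge\int_{|\omega|\le\omega_1}e^{2\psi(\omega/s)}|F|^2d\omega\ge(1-o(1))\big(\|x\|^2-\epsilon^4S(f)\big).$$

We write (2.2) for $\Omega_2$ in the coordinates of $f$ and use the last two estimates. This gives

$$\Phi(\Omega_2)\ge(1-o(1))(\Phi(\Omega_1)-\epsilon^4)=\rho^L(1+o(1)).$$

Since $\|\Omega_2\|\le\mathrm{Sp}\,\Omega_2\to0$, condition (iii) holds.

### 2.7 Proof of Theorem 4. Equal exponents, part (a)

Let $\beta=\gamma$. Then $\phi=c_0|\omega|^\gamma$ with $c_0=c_A+c_B$, and $\psi=(1-\tau)\phi$. For small $\epsilon$ define $\omega_\epsilon$ as the largest solution of

$$\sigma^2:=e^{-2\phi(\omega_\epsilon)}=\epsilon^2R(\omega_\epsilon)h^2(1/d_\epsilon),\qquad d_\epsilon=\min\{1,\omega_\epsilon^{1-\gamma}\}. \tag{2.9}$$

Then $\omega_\epsilon\sim(l/c_0)^{1/\gamma}$. Put $\bar\rho=\sigma^{2\tau}=B^{-2}(\omega_\epsilon)$. For $\gamma\ge1$, this has the order of the right side of (1.12).

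For $\gamma\ge1$ and $\omega=\omega_\epsilon+ud_\epsilon\ge0$, convexity gives

$$c_0\gamma u\le\phi(\omega)-\phi(\omega_\epsilon)\le\begin{cases}c_0u,&u\le0,\\ c_0\gamma u(1+u)^{\gamma-1},&u>0.\end{cases} \tag{2.10}$$

Assume now that $\gamma<1$, or that $\gamma>1$ and $p=1/2$. We show that $\rho^{(1)}\le C\bar\rho$ and $\rho^L/\bar\rho\to\infty$. By (1.10) and Theorem 2, this proves (a).

*The bound on $\rho^{(1)}$.* The frequencies $|\omega|>\omega_\epsilon$ contribute at most $\bar\rho S(f)$ to $\|x\|^2$.

If $\gamma<1$, we use $\|f\|_*^2\le C\epsilon^2I(f)$. The function $e^{2\psi}R$ eventually increases to infinity. So the remaining frequencies contribute at most

$$Ce^{2\psi(\omega_\epsilon)}R(\omega_\epsilon)\epsilon^2I(f)\le C\bar\rho I(f).$$

Let $\gamma>1$ and $p=1/2$, and write $d=d_\epsilon$. The function $h(t)(e^{2\pi idt}-1)$ and each of its derivatives are bounded by

$$Ch(t)\min\{1,d(1+|t|)\}\le Ch(1/d).$$

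The last inequality follows from Potter's bounds, since $0<p<1$. Hence

$$\int R^{-1}(\omega)|F(\omega+d)-F(\omega)|^2d\omega\le C\epsilon^2h^2(1/d)I(f)=C\sigma^2I(f)/R(\omega_\epsilon).$$

Let $s_j$ be the $L_2$ norm of $F$ on $[\omega_\epsilon-jd,\ \omega_\epsilon-(j-1)d]$. Then

$$s_0\le\sigma\sqrt{S(f)},\qquad s_j\le s_{j-1}+Cj^{\alpha/2}\sigma\sqrt{I(f)}\quad(j\ge1).$$

By (2.10), the frequencies $|\omega|\le\omega_\epsilon$ contribute at most

$$C\bar\rho\sum_{j\ge1}j^{\alpha+2}e^{-2c_A(j-1)}\big(S(f)+I(f)\big).$$

Thus $\rho^{(1)}\le C\bar\rho$ in both cases.

*The bound on $\rho^L$.* Fix $\Theta>1$ and define $\nu_2$ by $e^{-2\phi(\nu_2)}=\Theta\sigma^2$. Then $\nu_2\sim\omega_\epsilon$.

If $\gamma<1$, take $f_j=f_{\nu_2-2j+1,1,1}$. If $\gamma>1$ and $p=1/2$, take $f_j=f_{\nu_2-d,d,j}$. In each case these functions are orthonormal. For fixed $j_0$ and small $\epsilon$, relations (2.8), (2.9) and regular variation give

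$$I(f_j)\le Cj\sigma^{-2},\qquad j\le j_0,$$

with $C$ independent of $j_0$ and $\Theta$. The harmonic series diverges. So we can fix $j_0$ and choose $t_j$ with $t_j^2I(f_j)\le1$ and $\sum t_j^2=\Theta\sigma^2$.

For small $\epsilon$, the function $\phi$ varies by at most $2c_0\gamma$ on the spectra of the $f_j$. Lemma 3 gives $\rho^L\ge c\,\Theta^\tau\bar\rho$, with $c$ independent of $\Theta$. Since $\Theta$ is arbitrary, $\rho^L/\bar\rho\to\infty$. Part (a) is proved.

### 2.8 Proof of Theorem 4. Equal exponents, part (b)

Let $\gamma=1$, or let $\gamma>1$ and $p>1/2$. We keep the notation (2.9).

By (2.8) and (2.10), the function $f=c\sigma f_{\omega_\epsilon-d_\epsilon,d_\epsilon,1}$ with small $c$ satisfies $S(f)\le1$, $I(f)\le1$ and $\|x\|^2\ge c'\bar\rho$. We have $\Psi_k\ge\Lambda_k\ge\Lambda_1/k$. Lemma 1 with a fixed large $k$ therefore gives

$$\rho^L\ge\rho\ge c\bar\rho. \tag{2.11}$$

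It remains to show that $\Psi_k/\bar\rho$ is small for large $k$, uniformly in small $\epsilon$. Fix an integer $q>p$ and put

$$\mathcal T(d)=\int h^2(t)\min\{1,d(1+|t|)\}^{2q}dt .$$

**Lemma 4.** *For all $\omega\ge0$ and $d>0$, and all $f$ with finite $I(f)$ and $S(f)$,*

$$|F(\omega)|^2\le C\epsilon^2R(\omega)\mathcal T(d)I(f)+Cd^{-1}e^{-2\phi(\omega+d)}S(f).$$

*Proof.* For any smooth function $\mu$ with $\|\mu\|_*<\infty$, the Cauchy–Schwarz inequality and the inequality for $R$ in Section 2.5 give

$$\Big|\int\frac{f(t)}{h(t)}\,\mu(t)e^{2\pi i\omega t}dt\Big|^2\le C\epsilon^2I(f)R(\omega)\|\mu\|_*^2. \tag{2.12}$$

For $d>1$ we have $\mathcal T(d)=\|h\|^2$, and it suffices to take $\mu=h$.

Let $d\le1$. Choose a smooth function $w$ supported in $[1,2]$, with $\int w=1$ and $\int s^jw(s)ds=0$ for $1\le j<q$. Let $\hat w$ be its Fourier transform, and take $\mu(t)=h(t)(1-\hat w(dt))$. The integral in (2.12) then equals

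$$F(\omega)-\int F(\omega+ds)w(s)\,ds .$$

The function $\mu$ and each of its derivatives are bounded by $Ch(t)\min\{1,d(1+|t|)\}^q$. Hence $\|\mu\|_*^2\le C\mathcal T(d)$. Finally,

$$\Big|\int F(\omega+ds)w(s)\,ds\Big|^2\le Cd^{-1}\int_{\omega+d}^{\omega+2d}|F|^2\le Cd^{-1}e^{-2\phi(\omega+d)}S(f).$$

This proves Lemma 4.

We claim that there is a function $\chi$, independent of $\epsilon$, such that

$$\mathcal T(sd_\epsilon)\le\chi(s)\,d_\epsilon^{-1}h^2(1/d_\epsilon),\qquad\chi(0+)=0,\qquad\chi(s)\le Cs^{2q}\quad(s\ge1). \tag{2.13}$$

If $\gamma=1$, then $d_\epsilon=1$. We take $\chi=\mathcal T/h^2(1)$ and use dominated convergence.

If $p>1/2$, Karamata's theorem on integrals of regularly varying functions [3, Theorem 1.5.11] gives $\mathcal T(d)\le Cd^{-1}h^2(1/d)$ for $d\le1$. Potter's bounds then allow $\chi(s)=Cs^{p-1/2}$ for $s\le1$. For $s\ge1$ we use $\mathcal T(sd)\le s^{2q}\mathcal T(d)$. This proves (2.13).

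Write $\omega=\omega_\epsilon+ud_\epsilon\ge0$, and apply Lemma 4 with $d=sd_\epsilon$. By (2.9), (2.10) and (2.13),

$$d_\epsilon\sigma^{-2}|F(\omega)|^2\le C\big(P_1I(f)+P_2S(f)\big), \tag{2.14}$$

where

$$P_1=(1+|u|)^\alpha\chi(s),\qquad P_2=s^{-1}e^{-2c_0\gamma(u+s)}.$$

If $S(f)\le1$ and $I(f)\le1/k$, the right side of (2.14) is at most $C(P_1/k+P_2)$.

Now take a prior $\Omega$ as in (1.9). By (2.2), the posterior variance of a real linear functional $\mathcal F$ is at most

$$\sup_f\frac{\mathcal F(f)^2}{kS(f)+I(f)}.$$

We apply this to the real and imaginary parts of $F(\omega)$. By (2.14), the posterior variance of $d_\epsilon^{1/2}\sigma^{-1}F(\omega)$ is at most $C(P_1+P_2/k)$.

Fix $u_0>0$. The frequencies $|\omega|>\omega_\epsilon+u_0d_\epsilon$ contribute at most $\bar\rho e^{-2c_B\gamma u_0}$ to each of $\Phi(\Omega)$ and $\Lambda_k$. Put

$$\Xi(u)=e^{2c_Au}\quad(u\le0),\qquad\Xi(u)=\exp\{2c_A\gamma u(1+u)^{\gamma-1}\}\quad(u>0).$$

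Integrating over the remaining frequencies and using (2.10), we obtain

$$\frac{\Psi_k}{\bar\rho}\le2e^{-2c_B\gamma u_0}+C\int_{-\infty}^{u_0}\Xi(u)\Big[\inf_{s>0}(P_1+P_2/k)+\inf_{s>0}(P_1/k+P_2)\Big]du. \tag{2.15}$$

The right side does not depend on $\epsilon$. The choice $s=1+|u|$ bounds both infima by $C(1+|u|)^{\alpha+2q}$. For fixed $u$, both infima tend to zero as $k\to\infty$: take $s$ small in the first and $s$ large in the second. By dominated convergence, the right side of (2.15) becomes arbitrarily small if we choose first $u_0$ and then $k$ large.

Taking $k=1$ in (2.15) and using (2.1), we get $\rho^L\le\Psi_1\le C\bar\rho$. Together with (2.11), this proves (1.12).

By (2.11) and (2.15), we can also fix $k\ge64$ such that $\Psi_k\le\rho^L/2$ for all small $\epsilon$. Lemma 2 then gives $8k^{5/3}\sqrt{\kappa_\epsilon}\ge1/4$. Thus $\liminf\kappa_\epsilon>0$, and Theorem 1 completes the proof of (b).
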